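\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\mmd}{\mathrm{MMD}}

\title{An elementary convergence proof for kernel two sample bounds\\ with mismeasured data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a fraction $\e$ of one sample is recorded as part of the other, the Maximum Mean Discrepancy (MMD) between the two populations can only be bounded. Nafshi and Makar estimate the sharp upper bound by thresholding a witness function. Their main theorem gives this estimate an error of order $n^{-1/2}$ with a sub-Gaussian tail, provided $\e$ is sufficiently small. We give a short proof, with their constants, from first and second moments and McDiarmid's inequality. The proof also quantifies the proviso: $\e\lesssim n^{-1/2}$ always suffices, and $\e\lesssim n^{-1/4}$ suffices for separated populations. A three-point example shows that both ranges are optimal up to constants. In particular, the threshold on $\e$ has to depend on $n$, since for fixed $\e$ the estimate can be inconsistent.
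\end{abstract}

\section{Introduction}
The Maximum Mean Discrepancy \cite{gretton} compares two distributions through the distance between their mean embeddings in a Hilbert space. Estimating it requires knowing which population each observation came from, and these labels are often wrong. A group of supposedly healthy controls, for instance, may include undiagnosed patients.

Nafshi and Makar \cite{nm} study this problem when an arbitrary fraction $\e$ of one sample has been moved to the other. They identify the largest $\mmd$ compatible with the observed distributions, and estimate it by moving back the observations on which a witness function is highest. They call this the stochastic dominance (SD) estimate. Their main theorem \cite[Proposition 3]{nm} bounds its error for sufficiently small $\e$. Their argument first identifies the population threshold rule with the true maximizer. It then follows the random threshold through a stability analysis and a symmetrization.

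In this paper, we prove the theorem without analyzing the threshold. Expanding a square shows that the SD estimate is close to the maximum over all relabelings of the sample. That maximum plainly has bounded differences, and two short averaging arguments locate its mean.

The phrase ``sufficiently small'' is not quantified in \cite{nm}, where it is motivated by fixing $n$ and letting $\e$ decrease. We prove the theorem in this sense, with a threshold that depends on $n$. With a threshold independent of $n$ the statement is false.

\textbf{We make three contributions}:
\begin{enumerate*}[label=\textbf{(\arabic*)}]
\item we prove the main theorem of \cite{nm}, with its constants, using no stochastic dominance, symmetrization or Rademacher averages;
\item we obtain it from an error bound that holds for every $\e$;
\item we show that the resulting range of $\e$ is the largest possible, up to constants.
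\end{enumerate*}

\paragraph{Related work.}
All our references to the work of Nafshi and Makar concern its arXiv version, and we know of no other proof of its main theorem. The threshold construction descends from Horowitz and Manski \cite{hm}, and the use of bounded differences for the $\mmd$ follows Gretton et al.\ \cite{gretton}. Combining a variance calculation with the triangle inequality is standard in robust $\mmd$ estimation, where the scale $\e\asymp n^{-1/2}$ also appears \cite{ca,dbb}. Our proposition~\ref{prop:any} is a direct application of that idea.

The candidate contaminating distributions are trimmings in the sense of \'Alvarez-Esteban et al.\ \cite{trim}, whose link between trimmings and mixtures we use. The closest recent work is by Inouzhe \cite{inouzhe}, who studies the smallest $\mmd$ between trimmings of two distributions. His Theorem 3.1 transfers a population trimming to the sample and then repairs its total mass; step 3 of our main proof is a variant of this. He also proves that the embedded sets of trimmings converge in Hausdorff distance \cite[equation 2.9]{inouzhe}. That uniform law could replace our steps 2--4, but its constant is too large to give the theorem of \cite{nm}. We avoid uniform laws by averaging a random optimizer to obtain a feasible point of the population problem. This device is familiar from deterministic relaxations in stochastic control, such as \cite{gvr}.

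\section{Preliminaries}
We use the sampling model from the proofs in \cite{nm}. Let $0<\e<1$, let $m=\e n$ be an integer, and put $\alpha=\e/(1+\e)=m/(n+m)$. We observe independent points
\[
x_1,\dots,x_{n-m}\sim P,\qquad y_1,\dots,y_{n+m}\sim Q,
\]
where $P=P_{X'}$ and $Q=P_{Y'}$ are the contaminated distributions. The kernel satisfies $0\le k\le\kappa$. As usual, its feature map $\phi(z)=k(z,\cdot)$ is taken to be measurable, with values in a separable reproducing kernel Hilbert space. We write $\mu_A$ for the mean of $\phi$ over a distribution or a finite collection of points $A$. Since $k\ge0$, any two such means have a nonnegative inner product, so
\begin{equation}\label{eq:diam}
\|\mu_A\|\le\sqrt\kappa,\qquad \|\mu_A-\mu_B\|\le\sqrt{2\kappa}.
\end{equation}
The weighted witness function and its empirical version are
\[
g=(1-\e)\mu_P-(1+\e)\mu_Q,\qquad
\hat g=\frac1n\sum_i\phi(x_i)-\frac1n\sum_j\phi(y_j).
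\]
The vector $\hat g$ has mean $g$ and is a sum of $2n$ independent terms of norm at most $\sqrt\kappa/n$. Their variances add, which gives
\begin{equation}\label{eq:var}
\E\|\hat g-g\|^2\le s^2,\qquad\text{where } s:=\sqrt{2\kappa/n}.
\end{equation}

\begin{definition}\label{def:main}
Let $\cP(\alpha)$ be the set of probability distributions $R$ with $\alpha R\le Q$; equivalently, $Q=\alpha R+(1-\alpha)R'$ for some distribution $R'$. Let $\widehat C$ consist of the $m$ observations $y_j$ with the largest values of $\hat g(y_j)$, ties being broken by any measurable rule. The sharp upper bound and its SD estimate are
\[
U=\sup_{R\in\cP(\alpha)}\|g+2\e\mu_R\|,\qquad V=\|\hat g+2\e\mu_{\widehat C}\|.
\]
\end{definition}
These are the quantities $\mmd(P_{\overline C},P_{X'},P_{Y'})$ and $\mmd(\widehat C_{\hat\gamma},X',Y')$ of \cite{nm}, with each supremum over the unit ball written as a norm. Appendix~\ref{app:any} treats other conventions for ties, rounding and normalization.

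The one outside result we need is McDiarmid's inequality \cite{mcd}. If $F$ is a function of independent variables, and changing the $i$th variable alone changes $F$ by at most $c_i$, then each of $F-\E F$ and $\E F-F$ exceeds $t>0$ with probability at most $\exp(-2t^2/\sum_i c_i^2)$. For $2n$ variables with $c_i=\sqrt{2\kappa}/n$, this bound is $\exp(-nt^2/(2\kappa))$.

\section{Theory}
The main theorem of \cite{nm} asserts that, for sufficiently small $\e$ and all $t>0$,
\begin{equation}\label{eq:target}
\Pr\{|U-V|>b_0+t\}\le2\exp(-nt^2/b_1),
\end{equation}
where
\[
b_0=4(1+\e)\sqrt{\kappa/n},\qquad
b_1=2\kappa\big((1-\e)^3+(1+\e)(1+3\e)^2\big)=4\kappa(1+2\e+9\e^2+4\e^3).
\]
We begin with a bound that ignores how the points are selected. We then use the SD rule to prove \eqref{eq:target} in its full range, and finally show where it fails. Proofs are in the appendix.

\paragraph{Arbitrary selections for $\boldsymbol{\e\in(0,1)}$.}
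The selected points enter the estimate with total weight $2\e$, which limits the cost of a poor selection.

\begin{proposition}\label{prop:any}
Let $C$ be any nonempty finite collection of points, possibly depending on the data. For all $t>0$,
\[
\Pr\Big\{\big|U-\|\hat g+2\e\mu_C\|\big|>s+2\e\sqrt{2\kappa}+t\Big\}\le\exp\Big(-\frac{nt^2}{2\kappa}\Big).
\]
\end{proposition}

This contains the guarantee for iterative optimization in \cite[Proposition 1]{nm}, which has the larger offset $4\sqrt\kappa(n^{-1/2}+\e m)$ and a denominator larger than $2\kappa$ in the exponent. Taking $C=\widehat C$ already proves \eqref{eq:target} for $\e\le3/(4\sqrt n)$, because $\sqrt2+\frac32\sqrt2<4$.

\paragraph{The SD selection for a sufficiently small $\boldsymbol{\e}$.}
The SD rule maximizes the part of the squared objective that is linear in $\mu_C$. Its loss is therefore of second order in $\e$ when $U$ is bounded away from zero. The next proposition is our main result, and its proof does not use proposition~\ref{prop:any}.

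\begin{proposition}\label{prop:main}
Let $\beta=\min\{2\e\sqrt\kappa,\;8\e^2\kappa/U\}$, where the second entry is $\infty$ if $U=0$. For every $\e$ and all $t>0$,
\begin{equation}\label{eq:main}
\Pr\Big\{|U-V|>\tfrac43(s+\beta)+t\Big\}\le2\exp\Big(-\frac{nt^2}{4\kappa}\Big).
\end{equation}
In particular, \eqref{eq:target} holds whenever
\begin{equation}\label{eq:small}
\e\le\frac{3}{4\sqrt n}\qquad\text{or}\qquad \e^2\le\frac{3U}{16\sqrt{\kappa n}}.
\end{equation}
\end{proposition}

Choosing $R=Q$ shows that $U\ge(1-\e)\|\mu_P-\mu_Q\|$. For fixed distributions at positive $\mmd$, the second condition thus allows $\e$ of order $n^{-1/4}$.

The proof passes between samples and populations in both directions. However we select $m$ of the $y_j$, a uniformly random selected point has its law in $\cP(\alpha)$. Conversely, each $R\in\cP(\alpha)$ is a mixture component of $Q$, and so it generates about $m$ of the $y_j$.

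\paragraph{How small $\boldsymbol{\e}$ has to be.}
Condition~\eqref{eq:small} reflects a real bias of the estimate.

\begin{proposition}\label{prop:sharp}
\textup{(a)} Take $k(z,z')=\langle z,z'\rangle$ on $\{0,e_1,e_2\}\subset\mathbb R^2$, so that $\kappa=1$. For $0\le d\le3/4$, let
\[
P=(\tfrac34-d)\delta_0+d\,\delta_{e_1}+\tfrac14\delta_{e_2},\qquad
Q=\tfrac34\delta_0+\tfrac14\delta_{e_2}.
\]
If $\e\le1/3$ and $\e^2\ge21U/\sqrt n$, then \eqref{eq:target} fails at $t=5/\sqrt n$. For $d=0$, this includes all $32/\sqrt n\le\e\le1/3$.

\textup{(b)} Take $k(z,z')=\exp(-(z-z')^2/2)$, and let $P=Q$ be uniform on $[-1,1]$. For every sufficiently small fixed rational $\e>0$, the estimate $V$ converges in probability to a number strictly below $U$ as $n\to\infty$ with $\e n$ an integer.
\end{proposition}

By part (a), neither condition in \eqref{eq:small} can be relaxed by more than a constant factor. The kernel and distributions there depend on neither $n$ nor $\e$. Hence \eqref{eq:target} admits no threshold independent of $n$, even one that depends on $k$, $P$ and $Q$. Part (b) shows that the failure also occurs with continuous data and the Gaussian kernel.

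In both examples, the population threshold rule differs from the maximizer for arbitrarily small $\e$, contrary to \cite[Proposition 2]{nm}. The argument given there discards a quadratic term as negligible. Our $\beta$ accounts for that term.

\section{Conclusion}
We proved the convergence bound of Nafshi and Makar by comparing their estimate with the best relabeling of the sample, and found the range of $\e$ in which the bound holds, up to constants. Outside that range the estimate can have a bias that more data will not remove. Like the propositions in \cite{nm}, our analysis of SD concerns a single thresholding step. It would be useful to know when their stepwise algorithm removes this bias.

\appendix
\section{Proof for proposition~\ref{prop:any}}\label{app:any}
\begin{proof}
For every $R$, the triangle inequality and \eqref{eq:diam} give
\[
\big|\|g+2\e\mu_R\|-\|\hat g+2\e\mu_C\|\big|\le\|\hat g-g\|+2\e\sqrt{2\kappa}.
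\]
The same bound therefore holds with $U$ in place of $\|g+2\e\mu_R\|$. The variable $\|\hat g-g\|$ has mean at most $s$ by \eqref{eq:var}, and changing one observation changes it by at most $\sqrt{2\kappa}/n$. McDiarmid's inequality gives the result.
\end{proof}

\paragraph{Other conventions.}
The same proof gives \eqref{eq:target} for small $\e$ under each of the following readings of \cite{nm}. None of them is used later.
\begin{itemize}
\item If all points tied at the threshold are kept and averaged, proposition~\ref{prop:any} applies unchanged.
\item If $\e n$ is not an integer, take $m=\lfloor\e n\rfloor$ and weight the two sample means in $\hat g$ by $1-\e$ and $1+\e$. The squared weights of the observations sum to $\frac{(1-\e)^2}{n-m}+\frac{(1+\e)^2}{n+m}\le\frac{2(1+\e)}n$. Both $s$ and the denominator $2\kappa$ then grow by a factor of at most $1+\e$, so \eqref{eq:target} still holds for $\e\le3/(4\sqrt n)$.
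\item The appendix of \cite{nm} divides each of its three sample sums by $n$ rather than by its number of terms. Read literally, this changes $V$ by at most $4\e\sqrt\kappa$, and \eqref{eq:target} follows for $\e\le1/(3\sqrt n)$.
\end{itemize}

\section{Proof for proposition~\ref{prop:main}}
\begin{proof}
Put $a=2\e\sqrt\kappa$. We identify a set of indices $C\subseteq\{1,\dots,n+m\}$ with the corresponding observations $y_j$, and define
\[
v(C)=\hat g+\frac2n\sum_{j\in C}\phi(y_j),\qquad T=\max_{\#C=m}\|v(C)\|.
\]

\emph{Step 1: $V$ is close to $T$.} If $\#C=m$, then $v(C)=\hat g+2\e\mu_C$ and
\[
\|v(C)\|^2=\|\hat g\|^2+\frac4n\sum_{j\in C}\hat g(y_j)+4\e^2\|\mu_C\|^2.
\]
The set $\widehat C$ maximizes the middle term, and the last term lies in $[0,a^2]$. Hence
\begin{equation}\label{eq:one}
V\le T\le\sqrt{V^2+a^2}.
\end{equation}

\emph{Step 2: an upper bound on $\E T$.} Let $C$ be the lexicographically first set attaining $T$. Let $Z$ be a uniformly random observation from $C$, and let $R$ be the unconditional law of $Z$. For measurable $A$ we have $R(A)\le\frac1m\sum_{j=1}^{n+m}\Pr\{y_j\in A\}=Q(A)/\alpha$, so $R\in\cP(\alpha)$. Therefore
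\[
\E\|g+2\e\phi(Z)\|^2=\|g+2\e\mu_R\|^2+4\e^2\big(\E\|\phi(Z)\|^2-\|\mu_R\|^2\big)\le U^2+a^2.
\]
Given the data, $\phi(Z)$ has mean $\mu_C$. Jensen's inequality and \eqref{eq:var} now give
\begin{equation}\label{eq:two}
\E T\le\E\|\hat g-g\|+\E\|g+2\e\phi(Z)\|\le s+\sqrt{U^2+a^2}.
\end{equation}

\emph{Step 3: a lower bound on $\E T$.} Fix any $R\in\cP(\alpha)$ and write $Q=\alpha R+(1-\alpha)R'$. Generate each $y_j$ independently, from $R$ with probability $\alpha$ and from $R'$ otherwise, and let $B$ index the draws from $R$. Then $\E v(B)=g+2\e\mu_R$, and $\#B$ is binomial with mean $m$ and variance $mn/(n+m)\le n/2$. Adding or deleting $|\#B-m|$ indices turns $B$ into a set of size $m$, so
\[
\|g+2\e\mu_R\|\le\E\|v(B)\|\le\E T+\frac{2\sqrt\kappa}{n}\,\E|\#B-m|\le\E T+s.
\]
Taking the supremum over $R$ gives
\begin{equation}\label{eq:three}
U\le\E T+s.
\end{equation}

\emph{Step 4: concentration.} For each fixed index set $C$, the vector $v(C)$ is a sum of the $2n$ feature vectors with coefficients $\pm1/n$. By \eqref{eq:diam}, changing one observation moves every $\|v(C)\|$, and hence $T$, by at most $\sqrt{2\kappa}/n$. By McDiarmid's inequality, $|T-\E T|\le3t/4$ except with probability at most $2e^{-9nt^2/(32\kappa)}\le2e^{-nt^2/(4\kappa)}$.

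It remains to combine the bounds on this event. The function $h(u)=\sqrt{u^2+a^2}-u$ decreases on $[0,\infty)$ and is at most $\min\{a,a^2/(2u)\}$, so $h(u)\le\beta$ for $u\ge U/4$. If $V\ge U$, then \eqref{eq:one} and \eqref{eq:two} give $V-U\le s+\beta+3t/4$. If $V<U$, put $u=(3V+U)/4\ge\max\{V,U/4\}$. Then \eqref{eq:one} gives $T\le u+\beta$, and \eqref{eq:three} gives
\[
\tfrac34(U-V)=U-u\le s+\beta+\tfrac34t.
\]
This proves \eqref{eq:main}. Under \eqref{eq:small} we have $\beta\le\frac32\sqrt{\kappa/n}$. Since $\frac43(\sqrt2+\frac32)<4$ and $b_1\ge4\kappa$, inequality \eqref{eq:target} follows.
\end{proof}

\section{Proof for proposition~\ref{prop:sharp}}
\begin{proof}
(a) Here $\phi$ is the identity and $g=((1-\e)d,\,-\e/2)$. Since $\alpha\le1/4$, the set $\cP(\alpha)$ consists of all distributions on $\{0,e_2\}$. The maximizer is $\delta_{e_2}$, and
\[
U^2=(1-\e)^2d^2+\tfrac94\e^2=\|g\|^2+2\e^2.
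\]
Put $\Delta=\e^2/U$. Then $U-\|g\|\ge\Delta$ and $21/\sqrt n\le\Delta\le2\e/3$.

Consider the event that $\|\hat g-g\|<\Delta/2$ and at most $n$ of the $y_j$ equal $e_2$. By \eqref{eq:var} and Markov's inequality, its probability is at least
\[
1-\frac{8}{n\Delta^2}-\frac{n+m}{4n}\ge1-\frac8{441}-\frac13>\frac12.
\]
On this event $\hat g(e_2)<0=\hat g(0)$, and at least $m$ of the $y_j$ are zero. The SD rule thus selects only zeros, so $V=\|\hat g\|$ and $U-V>\Delta/2\ge10.5/\sqrt n$.

For $\e\le1/3$ and $t=5/\sqrt n$, we have $b_0+t<10.5/\sqrt n$ and $b_1<12$. Inequality \eqref{eq:target} would bound the probability of our event by $2e^{-25/12}<1/2$, so it fails. When $d=0$ we have $U=3\e/2$, which gives the last assertion of (a).

(b) Here $g=-2\e\mu_Q$. For $y>0$,
\[
g'(y)=\e\big(e^{-(y-1)^2/2}-e^{-(y+1)^2/2}\big)>0,
\]
so the even function $g$ increases strictly with $|y|$. Also $\sup_y|\hat g(y)-g(y)|\le\|\hat g-g\|\to0$ in probability. For each $\eta>0$, with probability tending to one, $\hat g$ therefore ranks $y_i$ above $y_j$ whenever $|y_i|>|y_j|+\eta$. The $m$th largest $|y_j|$ tends to $1-\alpha$, so $\widehat C$ differs from $\{j:|y_j|\ge1-\alpha\}$ in $o_P(n)$ indices. By the law of large numbers,
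\[
V\longrightarrow2\e\|\mu_{R_0}-\mu_Q\|\quad\text{in probability},
\]
where $R_0$ is uniform on $\{1-\alpha\le|y|\le1\}$.

The uniform distribution $R_1$ on $[1-2\alpha,1]$ lies in $\cP(\alpha)$, so $U\ge2\e\|\mu_{R_1}-\mu_Q\|$. As $\e\to0$, we have $\mu_{R_1}\to\phi(1)$ and $\mu_{R_0}\to\frac12(\phi(1)+\phi(-1))$. By symmetry, $\phi(1)$ and $\phi(-1)$ are equally far from $\mu_Q$. The parallelogram law then gives
\[
\|\mu_{R_1}-\mu_Q\|^2-\|\mu_{R_0}-\mu_Q\|^2\longrightarrow\tfrac14\|\phi(1)-\phi(-1)\|^2>0.
\]
Hence the limit of $V$ is strictly below $U$ for all sufficiently small $\e$.
\end{proof}

\end{document}
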